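# Partially linear estimation using sliced inverse regression without the linearity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshida (2016) estimated a partially linear model by applying sliced inverse regression (SIR) to a basis expansion and alternating this with M-estimation. The accompanying theory assumes a fixed basis, no approximation error and the linearity condition. We remove these three assumptions for a modified algorithm, which adds artificial noise before slicing and residualizes the linear covariates. Suppose that the nonparametric component is bounded, the errors are independent of the predictors and the initial slope is $\sqrt n$-consistent. Then, for every basis and every error distribution, slightly more than $\log n$ SIR directions reproduce the nonparametric component at an explicit rate. A population lower bound shows that this number is nearly necessary. For Lipschitz convex losses, including the quantile loss, we prove $\sqrt n$-asymptotic normality of the slope and give a consistent covariance estimator. This part needs a regular error density and conditions on covariate tails, leverages, dimensions and approximation errors. Our limit covariance corrects the published one.

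**Mathematics Subject Classification.** 62G08, 62G20, 62G35.

**Keywords and phrases.** Linearity condition, partially linear model, quantile regression, sliced inverse regression, sufficient dimension reduction.

## 1. Introduction

The partially linear model relates a response $Y$ to predictors $X\in\mathbb R^p$ and $Z\in\mathbb R^q$ through
$$Y=X^T\beta+g(Z)+\varepsilon, \tag{1.1}$$
where $\beta$ and $g$ are unknown. Least squares series estimation of $\beta$ is well understood. Donald and Newey [5] allow $K=o(n)$ basis functions and require the product of the approximation errors of $g$ and $E[X|Z]$ to be $o(n^{-1/2})$. Cattaneo *et al.* [1] allow $K$ proportional to $n$. Both use the explicit form of least squares and moments of $\varepsilon$. For robust and quantile losses, see He and Shi [6], Chao *et al.* [2] and Zhong and Wang [25], who work with enough smoothness to estimate $g$ faster than $n^{-1/4}$.

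Yoshida [24] proposed to compress a basis $\phi(Z)\in\mathbb R^K$ to $d$ linear combinations by SIR [15], and to alternate this with M-estimation. The main result of that paper, Theorem 3.2, asserts asymptotic normality under three restrictions: $K$ is fixed, $g$ lies in the span of the basis, and $\phi(Z)$ satisfies the linearity condition. The last is hard to justify, since $\phi(Z)$ ranges over a $q$-dimensional surface in $\mathbb R^K$. The effects of the estimated directions and of model bias are left open in Remarks 2.2 and 3.3 of [24].

Other work on dimension reduction addresses parts of this problem. Li *et al.* [16] and Kim *et al.* [9] study inference after a linear reduction. Lin *et al.* [17] and Huang *et al.* [7] analyze SIR in growing dimension under linearity or normality. Li and Dong [13] and Ma and Zhu [18] avoid linearity by using other estimating equations. The closest work is on generalized SIR, which Lee *et al.* [11] showed to be unbiased without linearity. Its rate was obtained by Li and Song [14] and recently improved beyond $n^{-1/4}$ by Choi *et al.* [4], under conditions on the underlying operators. Those rates concern estimation of the reduced predictors. The method of [24] needs a different property: $g$ must be close to their *linear* span.

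We prove this property with a rate, assuming no linearity, eigenvalue gap, source condition or error moment (Theorem 3.1). The number of directions need only grow faster than $\log n$, and at the population level order $\log n/\log\log n$ is necessary (Proposition 3.2). We then obtain the limit distribution of a modified alternating estimator with a growing, misspecified basis (Theorem 3.3). To our knowledge, these results are new.

Several ingredients are borrowed. We view SIR as regression of transformed responses, following Chen and Li [3], and construct the transformations by deconvolution, as in Stefanski and Carroll [21]. Residualizing $X$ goes back at least to Robinson [19]. Conditioning on a randomized response is used by Tian and Taylor [22] and Leiner *et al.* [12]. We also use Le Cam's contiguity and a conditioning argument similar to that of Shah and Peters [20].

Section 2 defines the estimator and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. All proofs are in the Appendix.

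## 2. Estimation

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be an i.i.d. sample from (1.1), where $p$ is fixed and $\varepsilon$ is independent of $(X,Z)$, as in [24]. The intercept is part of $g$. Put
$$m(Z)=E[X|Z],\qquad V=X-m(Z),\qquad \Sigma=E[VV^T].$$
We identify a function of $Z$ with its values at $Z_1,\dots,Z_n$, and write $\mathbf X,\mathbf V$ for the matrices with rows $X_i^T,V_i^T$. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_n$ is the Euclidean or Frobenius norm divided by $\sqrt n$.

Let $\phi=(\phi_1,\dots,\phi_K)^T$, $K=K_n\ge1$, be any basis, for instance a radial one. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the span of $1,\phi_1,\dots,\phi_K$. Let $P'$ be a projection of rank at most $K'=K_n'$ that depends only on the $Z_i$ and whose range contains that of $P$. One may take $P'=P$. Set
$$M=I-P',\qquad \tilde{\mathbf X}=M\mathbf X.$$

Starting from $\beta_{(0)}$, perform the following steps for $t=1,2,\dots$

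1. Draw fresh independent standard logistic variables $\xi_i$ and set $W_i=Y_i-X_i^T\beta_{(t-1)}+\xi_i$.
2. Apply SIR to $\{(W_i,\phi(Z_i))\}$. Let $U_i=\Theta_{(t)}^T\{\phi(Z_i)-\bar\phi\}$ be the leading $d$ variates, scaled so that $n^{-1}\sum_iU_iU_i^T=I$. Directions with eigenvalue zero are discarded.
3. Let $(\mu_{(t)},w_{(t)})$ minimize $\sum_i\rho(Y_i-X_i^T\beta_{(t-1)}-\mu-w^TU_i)$. Put $g_{(t)}(Z_i)=\mu_{(t)}+w_{(t)}^TU_i$, and call the residuals $\hat\varepsilon_i$.
4. Set $\beta_{(t)}=\beta_{(t-1)}+\operatorname{argmin}_s\sum_i\rho(\hat\varepsilon_i-\tilde X_i^Ts)$.

Ties are resolved by any measurable rule based on the inputs of the step. We consider two ways of slicing.

**(E) Equal counts.** The ordered $W_i$ are divided into $H$ blocks whose sizes differ by at most one. This is the usual choice.

**(C) Cyclic slices.** With $T=\lceil3\log n\rceil$, observation $i$ receives the label $\lfloor TW_i\rfloor \bmod T^2$, and $d=T^2-1$. These are slices of width $1/T$, repeated with period $T$.

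Let $\mathcal S\subset\mathbb R^n$ be the span of the constant vector and the SIR variates, and let $\Pi$ project onto $\mathcal S$.

**Remark 2.1.** The algorithm of [24] has $\xi_i=0$ in Step 1 and $X_i$ in place of $\tilde X_i$ in Step 4. Our artificial noise affects only the choice of directions. Both minimizations use the original responses and the whole sample.

## 3. Theoretical result

We first ask how well $\mathcal S$ represents $g$.

**Assumptions A.**

A1. $|g|\le B$ for some constant $B$, and $E\|X\|^2<\infty$.

A2. $\|(I-P)g\|_n=O_P(\delta_n)$ for a deterministic sequence $\delta_n$.

A3. Under (E), $8\le H\le n/\log^2n$ and $d/\log n\to\infty$.

Assumption A2 only names the model bias. It holds with $\delta_n$ equal to the $L^2$ approximation error of the basis.

**Assumption B.** $\beta_{(t-1)}-\beta=O_P(n^{-1/2})$.

Define
$$r_n^2=\begin{cases}\delta_n^2+\left(\dfrac{K+H}{n}+\dfrac1{H^2}\right)\log^8n&\text{under (E)},\\[2mm] \delta_n^2+\dfrac Kn\log^2n&\text{under (C)}.\end{cases}$$

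**Theorem 3.1.** *Under Assumptions A and B, for any basis and any distribution of $\varepsilon$,*
$$\|g-\Pi g\|_n=O_P(r_n).$$

Under (C), this is the usual series rate up to a logarithm. For example, if $\delta_n=K^{-s/q}$, a suitable $K$ gives $n^{-s/(2s+q)}$ up to logarithms for every $s>0$. Scheme (E) with $H\asymp n^{1/3}$ does so for $s\le q$.

The growth of $d$ cannot be avoided. Consider population SIR with a complete basis and infinitely fine slices. Its variates $u_0=1,u_1,\dots$ are the eigenfunctions, in decreasing order of eigenvalue, of
$$u\mapsto E[E\{u(Z)|W^\circ\}|Z],\qquad W^\circ=g(Z)+\varepsilon+\xi.$$
Let $R(d)$ be the $L^2$ distance from $g$ to the span of $u_0,\dots,u_d$.

**Proposition 3.2.** *Suppose that $g(Z)$ is bounded and has a density bounded away from zero on some interval. For any distribution of $\varepsilon$ there is a constant $C$ such that $R(d)\ge\exp(-Cd\log d)$ for infinitely many $d$.*

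Thus population accuracy $n^{-c}$ requires at least order $\log n/\log\log n$ directions along a subsequence.

We turn to the limit distribution. Let $\psi$ be the right derivative of $\rho$.

**Assumptions C.**

C1. $\rho$ is convex and Lipschitz. Outside some bounded interval, $\psi$ has a bounded Lipschitz derivative.

C2. $\varepsilon$ has a Lipschitz density $f$ with $\int|f'|<\infty$.

C3. $E\psi(\varepsilon)=0$ and $\gamma=\int f\,d\psi>0$.

Put $\sigma_\psi^2=E\psi(\varepsilon)^2$ and $e=Mm$, and let
$$\alpha_n=\|e\|_n,\qquad\zeta_n=\max_i\|e_i\|,\qquad\delta_n'=\|Mg\|_n.$$

**Assumptions D.**

D1. $\max_iP_{ii}\log n=o_P(1)$ and $K'=o(n)$.

D2. $\Sigma$ is positive definite, and $E[\exp(a^TV)|Z]\le\exp(C\|a\|^2)$ for some $C$ and all $a\in\mathbb R^p$.

D3. $(r_n+\alpha_n^2)\,d\log^2n=o_P(1)$.

D4. $\sqrt n\min\{\alpha_nr_n,\ \alpha_n\delta_n'+\zeta_nr_n^2\}=o_P(1)$.

Write $\ell(x)=\min(x^2,|x|)$, and define $(\mu^\circ,w^\circ)$ by $(\Pi g)_i=\mu^\circ+w^{\circ T}U_i$. With $\nu=1/\log n$, put
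$$\hat\Sigma=\frac{\tilde{\mathbf X}^T\tilde{\mathbf X}}n,\qquad\hat\sigma_\psi^2=\frac1n\sum_i\psi(\hat\varepsilon_i)^2,\qquad\hat\gamma=\frac1{2n\nu}\sum_i\{\psi(\hat\varepsilon_i+\nu)-\psi(\hat\varepsilon_i-\nu)\}.$$

**Theorem 3.3.** *Suppose that Assumptions A, C and D hold and that $\beta_{(0)}$ is $\sqrt n$-consistent. The following hold for each fixed $t\ge1$.*

(i) $n^{-1}\sum_i\ell\{g_{(t)}(Z_i)-g(Z_i)\}=O_P(r_n^2)$.

(ii) *The estimators $\hat\Sigma,\hat\sigma_\psi^2,\hat\gamma$ are consistent, and*
$$\sqrt n(\beta_{(t)}-\beta)=\frac{\Sigma^{-1}}{\gamma\sqrt n}\sum_iV_i\psi(\varepsilon_i)+o_P(1)\xrightarrow{D}N\Big(0,\frac{\sigma_\psi^2}{\gamma^2}\Sigma^{-1}\Big).$$

(iii) *If also $t\ge2$ and $\sqrt n\,r_n^2\to0$, then, with $b=(1,\ g(Z)-Eg(Z))^T$,*
$$\sqrt n\begin{bmatrix}\mu_{(t)}-\mu^\circ\\ w^{\circ T}(w_{(t)}-w^\circ)\end{bmatrix}\xrightarrow{D}N\Big(0,\frac{\sigma_\psi^2}{\gamma^2}\big\{E[bb^T]+E[bX^T]\Sigma^{-1}E[Xb^T]\big\}\Big).$$

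Neither the estimated directions nor the artificial noise contribute to the limit in (ii). Since $w_{(t)}$ has growing length and depends on the coordinates chosen in $\mathcal S$, part (iii) treats its component along the target $w^\circ$, which is invariant under rotations.

**Remark 3.4.** If $\alpha_n=O_P(n^{-1/2})$, then D4 follows from D3. Under (C), condition D3 then allows $K=o(n/\log^{10}n)$ and any model bias $\delta_n=o(\log^{-4}n)$.

**Remark 3.5.** The covariance in Theorem 3.2 of [24] involves $\operatorname{Cov}(X)$ in place of $\Sigma$. It is not correct in general, even under the assumptions made there. Take the squared loss, $p=K=d=1$, $\operatorname{Var}\phi(Z)=1$, $g=\phi$ and $X=\phi(Z)+V$, with $V,\varepsilon$ standard normal and $V,\varepsilon,Z$ independent. Start from the joint least squares fit, as [24] recommends. SIR returns the whole span, so the algorithm stays at that fit. Its limit variance is $1/\operatorname{Var}(V)=1$, whereas the published formula gives $1/\operatorname{Var}(X)=1/2$.

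## 4. Example

### 4.1. Mean regression

The squared loss does not satisfy C1, but it needs no new limit theory. Since $\tilde{\mathbf X}^Tg_{(t)}=0$, Step 4 returns exactly the least squares series estimator based on $P'$, which is covered by [1, 5]. Theorem 3.1 still applies.

### 4.2. Quantile and M-type robust regression

For the check loss at level $\tau$, C3 means that $P(\varepsilon<0)=\tau$ and $f(0)>0$. The covariance in Theorem 3.3(ii) is
$$\tau(1-\tau)f(0)^{-2}\Sigma^{-1}.$$
For Huber's loss with cutoff $c$, it is
$$E\min(\varepsilon^2,c^2)\,P(|\varepsilon|\le c)^{-2}\Sigma^{-1}.$$
The normal, Student, Cauchy, slash and Laplace densities all satisfy C2.

### 4.3. Rough nuisance functions

The assumptions, including the one on $\beta_{(0)}$, can hold when $g$ cannot be estimated at rate $n^{-1/4}$. Let $Z$ have a density on $[0,1]^q$ bounded away from zero and infinity. Let $P$ and $P'$ correspond to piecewise polynomials of degree at most $q$ on dyadic partitions into order $\sqrt n$ and order $n/\log^2n$ equal cubes, respectively. Use (C), or (E) with $H\asymp\sqrt n$ and $d=\lceil\log^2n\rceil$. Let $\beta_{(0)}$ minimize
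$$\Big\|\sum_i\tilde X_i\arctan(Y_i-X_i^Ts)\Big\|$$
over $s$ in a known closed ball containing $\beta$.

**Corollary 4.1.** *In this setting, assume C and D2. Let $g$ and $m$ be Hölder of orders $s_g,s_m>0$ with $s_g+s_m>q/2$. Then Theorem 3.3*(i) *and* (ii) *hold.*

This is the smoothness condition of least squares theory [5], here with no error moment and with tuning that does not use $s_g$ or $s_m$.

## 5. Discussion

After the two modifications in Remark 2.1, the linearity condition in the method of [24] can be replaced by slow growth of the number of directions. Theorem 3.3 does not cover the unmodified algorithm, non-Lipschitz losses, composite quantile regression or errors that depend on the predictors. In the last respect, the quantile results of [2, 25] are more general. We give no limit law for individual coordinates of $w_{(t)}$, and Proposition 3.2 concerns population directions only. The logarithmic factors have not been optimized, and we have not studied finite-sample performance.

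## Appendix

Below, $C$ denotes constants independent of $n$. Let $k(x)=1/\{4\cosh^2(x/2)\}$ be the logistic density, and put $\eta=\varepsilon+\xi$. Write $f_\eta$ and $\varphi$ for the density and characteristic function of $\eta$, and $f_W,F_W$ for the density and distribution function of $W^\circ$. Fix $\omega_0>0$ with $|\varphi|\ge1/2$ on $[-\omega_0,\omega_0]$.

We have $|k'|\le k$, and $|k(x+\mathrm iy)|\le2k(x)$ for $|y|\le1$. Cauchy's estimate and averaging over $\varepsilon$ give
$$|f_\eta^{(j)}|\le6\,j!\,f_\eta,\qquad f_\eta(x-y)\le \exp(2B)f_W(x)\quad(|y|\le B).\tag{A.1}$$

### A.1. Preliminary lemmas

**Lemma A.1.** *Assume A1 and B. Let $\mathcal D$ consist of the data and all randomization before iteration $t$. Any $o_P$ or $O_P$ bound for a function of $(\mathcal D,W_1^\circ,\dots,W_n^\circ)$ also holds for the same function of $(\mathcal D,W_1,\dots,W_n)$.*

*Proof.* We have $W=W^\circ-a$, where $a=\mathbf X(\beta_{(t-1)}-\beta)$ is $\mathcal D$-measurable and $\|a\|=O_P(1)$. Since $|(\log k)'|\le1$,
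$$\int \frac{k(x+a_i)^2}{k(x)}dx\le1+\{\exp(|a_i|)-1\}^2.$$
On $\{\|a\|\le c\}$, the conditional likelihood ratio of $W$ to $W^\circ$ therefore has second moment at most $\exp\{c^2\exp(2c)\}$. By Cauchy–Schwarz, events whose probability tends to zero under $W^\circ$ have the same property under $W$. This transfers both kinds of bound. □

**From now on we run Step 2 with $W^\circ$.** Then $\mathcal S$ depends only on $(Z_i,\eta_i)_{i\le n}$. Steps 3 and 4 still use $\beta_{(t-1)}$.

**Lemma A.2.** *For large $n$ there are real functions $h_E,h_C$, each satisfying*
$$\sup_{|y|\le B}|Eh(y+\eta)-y|\le C/n,$$
*with the following properties. The supremum norm and total variation of $h_E$ are $O(\log^2n)$. The function $h_C$ depends only on the cyclic label, and $\|h_C\|_\infty=O(\log n)$.*

*Proof.* Put $J=\lceil\log n\rceil$ and $a=\omega_0/(2J)$, and define
$$G(x)=1-\Big\{1-\Big(\frac{\sin ax}{ax}\Big)^2\Big\}^J.$$
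Then $0\le G\le J(\sin ax/ax)^2$, so $\|G\|_1\le CJ^2$. The Fourier transform of $G$ is supported in $[-\omega_0,\omega_0]$, and $|G-1|\le(aB)^{2J}$ on $[-B,B]$.

Wiener's lemma [8] states that if the Fourier transform of an integrable function has no zero on a compact interval, then its reciprocal agrees there with the transform of an integrable function. Hence there is a real $\Omega\in L^1$, independent of $n$, with $E(\Omega*G)(y+\eta)=G(y)$. Take for $h_E$ the primitive of $\Omega*G$ with $Eh_E(\eta)=0$. Its variation and supremum norm are at most $\|\Omega\|_1\|G\|_1$, and $Eh_E(y+\eta)=\int_0^yG$. This proves the claims for $h_E$.

For $h_C$, put $a=2\pi/T$ and $J=\lfloor\omega_0/a\rfloor$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Truncating $y=a^{-1}\arcsin(\sin ay)$ at degree $J$ gives coefficients $c_l$ with $\sum|c_l|\le T/4$ and
$$\sup_{|y|\le B}\Big|y-\sum_{|l|\le J}c_l\exp(\mathrm ilay)\Big|\le T(aB)^{J+1}\le1/n.$$
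The function $\chi_l(x)=\exp(\mathrm ila\lfloor Tx\rfloor/T)$ depends only on the label. It is $\exp(\mathrm ilax)$ times a function of period $1/T$, whose Fourier coefficients satisfy $|b_{lj}|\le1$ and $|b_{l0}|\ge1/2$. Using Fejér sums and dominated convergence,
$$E\chi_l(y+\eta)=\sum_jb_{lj}\exp\{\mathrm i(la+2\pi jT)y\}\,\varphi(la+2\pi jT).$$
Since $|\varphi(s)|\le\pi s/\sinh(\pi s)\le C\exp(-|s|)$, the terms with $j\neq0$ total $O(n^{-18})$. Thus $h_C=\operatorname{Re}\sum_lc_l\chi_l/\{b_{l0}\varphi(la)\}$ has the stated properties. □

**Lemma A.3.** *Assume C. Let $\Psi_i(x)=E[\psi(\varepsilon_i+x)-\psi(\varepsilon_i)|\eta_i]$ and $\gamma_i=\Psi_i'(0)$. The $\gamma_i$ are bounded and have mean $\gamma$. There are i.i.d. integrable variables $\Gamma_i=\Gamma(\eta_i)\ge1$ such that, for all $x$,*
$$|\Psi_i(x)|\le C(|x|\wedge1),\qquad|\Psi_i(x)-\gamma_ix|\le C\ell(x),\qquad|\Psi_i'(x)-\gamma_i|\le\Gamma_i(|x|\wedge1).$$

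*Proof.* The conditional density of $\varepsilon_i$ is $f_i(y)=f(y)k(\eta_i-y)/f_\eta(\eta_i)$. We have $\Psi_i'(x)=\int f_i(y-x)\,d\psi(y)$, so $E\gamma_i=\gamma$.

Use a smooth cutoff to split $d\psi$ into a compactly supported measure and a measure with bounded Lipschitz density. The second part contributes a uniformly bounded and Lipschitz function to $\Psi_i'$. For the first part, note that
$$f_\eta(x)\ge k(x)E\exp(-|\varepsilon|),\qquad k(x-y)\le \exp(|y|)k(x).$$
So $f_i$ is bounded and Lipschitz on each compact set, uniformly in $\eta_i$. Hence $\Psi_i'$ is uniformly bounded and Lipschitz on $[-1,1]$, which proves the inequalities for $|x|\le1$.

For $|x|>1$, the first two follow from boundedness of $\psi$. The third follows from $\sup f_i\le\int|f_i'|$ and $E\int|f_i'|\le\int|f'|+1$. □

### A.2. The reduced space

*Proof of Theorem 3.1.* Let $Q$ project onto the span of the slice indicators. The SIR eigenvalue equation says that the centered variates are eigenvectors of $PQP$. The constant vector is an eigenvector with the maximal eigenvalue one. Therefore $\mathcal S$ is spanned by leading left singular vectors of $PQ$, and
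$$\|(I-\Pi)PQ\|=s_{d+2}(PQ),\tag{A.2}$$
where $s_j$ denotes the $j$th largest singular value, taken as zero beyond the rank.

Under (C), $\mathcal S$ is the range of $PQ$, so it contains $Ph_C(W^\circ)$. Given the $Z_i$, the coordinates of $h_C(W^\circ)$ are independent, with means $g(Z_i)+O(1/n)$ and variances $O(\log^2n)$. Hence
$$E\|P\{h_C(W^\circ)-g\}\|_n^2\le CKn^{-1}\log^2n,$$
and A2 finishes this case. We treat (E) in three steps.

*Step 1: the slices.* A cell of level $l$ is the preimage under $F_W$ of a dyadic interval of length $2^{-l}$. Let $l_1=\lceil3\log_2n\rceil$, and choose $l_0$ with $8/H\le2^{-l_0}<16/H$. With probability tending to one, no cell of level $l_1$ contains two observations. By Chernoff's bound, every cell of level $l_0$ also contains more than $2n/H$ observations.

On this event the slices are induced by intervals $I_1,\dots,I_H$ that partition $\mathbb R$ and are unions of cells of level $l_1$. No $I_j$ contains a cell of level $l_0$. Thus $\int_{I_j}f_W\le32/H$, and $I_j$ is a disjoint union of cells of levels $l_0<l\le l_1$, with at most two of each level.

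Define $n\times H$ matrices by
$$A_{ij}=1\{W_i^\circ\in I_j\},\qquad\bar A_{ij}=\int_{I_j}f_\eta(x-g(Z_i))\,dx,$$
and define $A^{(l)},\bar A^{(l)}$ likewise from the cells of level $l$. Then
$$A-\bar A=\sum_{l_0<l\le l_1}(A^{(l)}-\bar A^{(l)})E_l.$$
Here $E_l$ is a zero-one matrix with at most one nonzero entry per row and two per column, so $\|E_l\|\le\sqrt2$.

We use the matrix Bernstein inequality [23, Theorem 1.6]. If $S_i$ are independent centered $d_1\times d_2$ matrices with $\|S_i\|\le c$, and $v$ bounds the norms of $\sum ES_iS_i^T$ and $\sum ES_i^TS_i$, then
$$P\Big(\Big\|\sum S_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2v+2cx/3)\}.$$
Condition on the $Z_i$ and write $P=OO^T$, where $O$ has orthonormal columns and rows $o_i^T$. Let $S_i$ be $o_i$ times row $i$ of $A^{(l)}-\bar A^{(l)}$. Then $\|S_i\|\le2$ and $\sum ES_iS_i^T\preceq I$, while (A.1) gives $\sum ES_i^TS_i\preceq CK2^{-l}I$. A union bound and summation over the $O(\log n)$ levels show that, with probability tending to one,
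$$\sqrt{H/n}\,\|P(A-\bar A)\|\le C\tau_n,\qquad\tau_n=\sqrt{(K+H)/n}\,\log^2n.\tag{A.3}$$

*Step 2: the discarded singular values.* Partition $[-B,B]$ into a fixed number $N$ of intervals of length at most one. On each, replace $y\mapsto f_\eta(x-y)$ by the first $J=\lfloor d/N\rfloor$ terms of its Taylor series at the midpoint. By (A.1), the error is at most $C2^{-J}f_W(x)$.

Integration over the $I_j$ gives a matrix $\bar A_0$ of rank at most $d$, whose entries differ from those of $\bar A$ by at most $C2^{-J}/H$. In particular, $\|\bar A-\bar A_0\|\le C2^{-J}\sqrt{n/H}$. The matrices $PQ$ and $PA(A^TA)^{-1/2}$ have the same nonzero singular values, and $A^TA\succeq\{n/(2H)\}I$. By (A.3) and A3,
$$s_{d+2}(PQ)\le\sqrt{2H/n}\,\|P(A-\bar A_0)\|\le C(\tau_n+2^{-J})\le C\tau_n.\tag{A.4}$$

*Step 3: approximation of $g$.* Let $c_j$ be a value of $h_E$ on $I_j$. Since $\bar A_{ij}\le C/H$ and the oscillations of $h_E$ on the $I_j$ sum to $O(\log^2n)$, Lemma A.2 gives
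$$\|\bar Ac-g\|_\infty\le CH^{-1}\log^2n.$$
Also $\|c\|\le C\sqrt H\log^2n$, $\|Ac\|_n\le C\log^2n$ and $QAc=Ac$. By (A.2)–(A.4),
$$\begin{aligned}\|g-\Pi g\|_n&\le\|(I-P)g\|_n+\|g-\bar Ac\|_n+\|P(\bar A-A)c\|_n+\|(I-\Pi)PQAc\|_n\\&=O_P\{\delta_n+(H^{-1}+\tau_n)\log^2n\}.\qquad\square\end{aligned}$$

*Proof of Proposition 3.2.* Define $\mathcal T:L^2(W^\circ)\to L^2(Z)$ by $\mathcal Th(z)=Eh(g(z)+\eta)$. Its kernel $f_\eta(x-g(z))/f_W(x)$ is bounded by (A.1). So $\mathcal T$ is compact, and $\mathcal T^*$ maps into bounded functions. The $u_j$ are orthonormal eigenfunctions of $\mathcal T\mathcal T^*$, with eigenvalues $\lambda_j$.

We first bound $\lambda_j$ from below. Let $a=\omega_0/j$ and $h(x)=\sum_{l=0}^jc_l\exp(\mathrm ilax)$. Then $Eh(y+\eta)$ is a polynomial in $\exp(\mathrm iay)$ with coefficients $c_l\varphi(la)$. Take a short interval $I$ on which the density of $g(Z)$ is bounded below, and a grid of $j+1$ points in $I$ with spacing $|I|/(j+1)$. The corresponding values of $\exp(\mathrm iay)$ are separated by at least $1/(Cj^2)$. Lagrange interpolation, averaged over translations of the grid, yields
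$$\|h\|_\infty\le\sum_l|c_l|\le Cj(Cj^2)^j\int_I|Eh(y+\eta)|\,dy\le\exp(Cj\log j)\,\|\mathcal Th\|_{L^2}$$
for $j\ge2$. This holds on a space of dimension $j+1$, so the min-max principle gives $\lambda_j\ge\exp(-Cj\log j)$.

Suppose that $R(j-1)\le\lambda_j/j$ for all large $j$. Then $g=\sum_j\langle g,u_j\rangle u_j$ with $\sum_j\langle g,u_j\rangle^2/\lambda_j^2<\infty$. Hence $g=\mathcal Th$, where $h=\mathcal T^*u$ for some $u\in L^2(Z)$, and this $h$ is bounded. The function $y\mapsto Eh(y+\eta)$ is then bounded and, by (A.1), real analytic on $\mathbb R$. It equals $y$ on $I$, and hence everywhere, a contradiction. So $R(j-1)>\lambda_j/j$ infinitely often. □

### A.3. The estimators

For $v\in\mathbb R^n$ write $\ell(v)=\sum_i\ell(v_i)$. We have $\ell(v+v')\le C\{\ell(v)+\ell(v')\}$. Splitting the coordinates at $|v_i|=1$ gives
$$|y^Tv|\le\|Py\|\,\ell(v)^{1/2}+\|Py\|_\infty\,\ell(v)+|y^T(I-P)v|.\tag{A.5}$$
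If, given the predictors, the $y_i$ are independent, centered and bounded by $c$, then conditionally
$$E\|Py\|\le c\sqrt{K+1},\qquad E\|Py\|_\infty\le c\{2\max_iP_{ii}\log(2n)\}^{1/2}.\tag{A.6}$$
Note also that $nr_n^2\ge K\log^2n$.

*Proof of Theorem 3.3.* It suffices to treat one iteration under Assumption B, because (ii) supplies that assumption for the next iteration. Write $\hat s_1=\sqrt n(\beta_{(t-1)}-\beta)=O_P(1)$.

**Part (i).** The function $\Lambda(x)=E\{\rho(\varepsilon+x)-\rho(\varepsilon)\}$ is convex and Lipschitz, with $\Lambda'(0)=0$ and $\Lambda''(0)=\gamma>0$. Hence $\ell/C\le\Lambda\le C\ell$.

Fix $C_0$, and consider vectors $v=g-u-\mathbf Xs_1/\sqrt n$ with $u$ in the range of $P$ and $\|s_1\|\le C_0$. Let $G_n(L)$ be the supremum of
$$\Big|\sum_i\{\rho(\varepsilon_i+v_i)-\rho(\varepsilon_i)-\Lambda(v_i)\}\Big|$$
over those $v$ with $\sum_i\Lambda(v_i)\le L$. Condition on the predictors. Symmetrization and contraction [10, Lemma 6.3 and Theorem 4.12] bound $EG_n(L)$ by $CE\sup_v|y^Tv|$, where $y$ is a vector of independent random signs. By (A.5) and (A.6), this is at most
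$$C\Big\{\sqrt{KL}+L(\max_iP_{ii}\log n)^{1/2}+\|(I-P)g\|+C_0\|\mathbf X\|_n\Big\}.$$

Take $L=C_1nr_n^2$. For large $C_0$, $C_1$ and $n$, the following hold with probability arbitrarily close to one: $\|\hat s_1\|\le C_0$, $G_n(L)<L/4$ and, by Theorem 3.1, $\sum_i\Lambda(v_i)\le L/4$ at $(u,s_1)=(\Pi g,\hat s_1)$.

Suppose that this sum exceeded $L$ at $u=g_{(t)}$. It would equal $L$ at some point of the segment from $\Pi g$ to $g_{(t)}$. By convexity, the empirical loss there is at most the loss at $\Pi g$. This gives $L-G_n(L)\le L/4+G_n(L)$, a contradiction. Since $\|\mathbf X\hat s_1\|^2/n=O_P(1)$, part (i) follows.

**Part (ii).** By D2, $E\|P'\mathbf V\|_n^2\le CK'/n$. The rows of $M$ have norm at most one. Therefore
$$\|\tilde{\mathbf X}-\mathbf V\|_n=o_P(1),\qquad\max_i\|(M\mathbf V)_i\|=O_P(\sqrt{\log n}).\tag{A.7}$$

Fix $C_0$ and let $\mathcal U=\{u\in\mathcal S:\ell(g-u)\le C_0nr_n^2\}$. For $u\in\mathcal U$ and $\|s_1\|,\|s_2\|\le C_0$, put
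$$\Delta=g-u,\qquad a=(\mathbf Xs_1+\tilde{\mathbf X}s_2)/\sqrt n,\qquad v=\Delta-a.$$
All bounds below are uniform over these choices. We have $\|a\|=O_P(1)$, so $\ell(v)=O_P(nr_n^2)$ and $\sum_i(|v_i|\wedge1)=O_P(nr_n)$. We shall prove
$$\frac1{\sqrt n}\sum_i\tilde X_i\psi(\varepsilon_i+v_i)=\frac1{\sqrt n}\sum_iV_i\psi(\varepsilon_i)-\gamma\Sigma(s_1+s_2)+o_P(1).\tag{A.8}$$
By (A.7) and a conditional variance calculation, $\sum_i(\tilde X_i-V_i)\psi(\varepsilon_i)=o_P(\sqrt n)$. It remains to treat the increments $\psi(\varepsilon_i+v_i)-\psi(\varepsilon_i)$.

*Step 1: replacing the increments by $\Psi_i(v_i)$.* Condition on $(X_i,Z_i,\eta_i)_{i\le n}$. The $\varepsilon_i$ remain independent, and the set of vectors $v$ is fixed. This set has affine dimension at most $d+1+2p$ and, with probability tending to one, diameter at most $n$. It therefore contains an $n^{-3}$-net whose cardinality has logarithm at most $N=Cd\log n$.

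The variables
$$D_i(v)=\psi(\varepsilon_i+v_i)-\psi(\varepsilon_i)-\Psi_i(v_i)$$
are centered and bounded. By monotonicity of $\psi$, their variances are at most $C|\Psi_i(v_i)|\le C(|v_i|\wedge1)$. Write $\tilde{\mathbf X}=M\mathbf V+e$. Apply Bernstein's inequality with the first weights and Hoeffding's inequality with the second. On the net,
$$\Big\|\sum_i\tilde X_iD_i(v)\Big\|=O_P\Big\{\sqrt{\log n}\,\big(\sqrt{nr_nN}+N\big)+\alpha_n\sqrt{nN}\Big\}.\tag{A.9}$$

If $v'$ is within $n^{-3}$ of a net point $v$, then
$$|\psi(\varepsilon_i+v_i')-\psi(\varepsilon_i+v_i)|\le J_i(v):=\psi(\varepsilon_i+v_i+n^{-3})-\psi(\varepsilon_i+v_i-n^{-3}).$$
The conditional mean of $J_i(v)$ and the difference $|\Psi_i(v_i')-\Psi_i(v_i)|$ are at most $Cn^{-3}\Gamma_i$. Bernstein's inequality gives $\sum_iJ_i(v)=O_P(N)$ uniformly on the net, and so $\sum_iJ_i(v)^2=O_P(N)$ as well. Using (A.7) for $M\mathbf V$ and Cauchy–Schwarz for $e$, we see that (A.9) also holds off the net. By D3 and $r_n\ge n^{-1/2}$, its right side is $o_P(\sqrt n)$.

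*Step 2: linearizing in $a$.* By Lemma A.3,
$$|\Psi_i(v_i)-\Psi_i(\Delta_i)+\gamma_ia_i|\le\Gamma_i|a_i|\omega_i,\qquad\omega_i=(|\Delta_i|+|a_i|)\wedge1.$$
The contribution of these remainders to (A.8) is at most
$$\frac Cn\sum_i\Gamma_i\big(\|X_i\|^2+\|V_i\|^2\big)\omega_i+\frac Cn\sum_i\Gamma_i\|\tilde X_i-V_i\|^2.$$
The $\Gamma_i$ are independent of the predictors, so the second term is $o_P(1)$ by (A.7). In the first term, the coefficients of $\omega_i$ are i.i.d. and integrable, while $0\le\omega_i\le1$ and $n^{-1}\sum_i\omega_i=O_P(r_n)$. Truncating the coefficients shows that it is also $o_P(1)$. Finally, (A.7) and the law of large numbers give
$$n^{-1/2}\sum_i\tilde X_i\gamma_ia_i=\gamma\Sigma(s_1+s_2)+o_P(1).$$

We are left with $(M\mathbf V+e)^T\Psi(\Delta)$, where $\Psi(\Delta)=(\Psi_i(\Delta_i))_{i\le n}$ satisfies $\|\Psi(\Delta)\|^2\le Cnr_n^2$.

*Step 3: the term in $\mathbf V$.* Now condition on $(Z_i,\eta_i)_{i\le n}$ only. This fixes $\mathcal U$, $M$ and the $\Psi_i$, while the $V_i$ remain independent, centered and sub-Gaussian. A union bound over an $n^{-3}$-net of $\mathcal U$ gives
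$$\|\mathbf V^TM\Psi(\Delta)\|=O_P(r_n\sqrt{nN})=o_P(\sqrt n).$$
The bound extends off the net because $\Psi_i$ is $C\Gamma_i$-Lipschitz.

*Step 4: the term in $e$.* Cauchy–Schwarz gives $\|e^T\Psi(\Delta)\|\le Cn\alpha_nr_n$. Alternatively, Lemma A.3 gives
$$e^T\Psi(\Delta)=\gamma e^T\Delta+\sum_i(\gamma_i-\gamma)e_i\Delta_i+O(\zeta_nnr_n^2).$$
Since $Mu=0$, the first term is $\gamma e^TMg$, whose norm is at most $\gamma n\alpha_n\delta_n'$. For each coordinate of the second term, apply (A.5) and (A.6) to $y_i=(\gamma_i-\gamma)e_i$. Here $(I-P)\Delta=(I-P)g$, so the last term of (A.5) is $O_P(\zeta_n\sqrt n\,\delta_n)$ by its conditional variance. Thus
$$\sum_i(\gamma_i-\gamma)e_i\Delta_i=O_P(\zeta_nnr_n^2).\tag{A.10}$$
The smaller of the two bounds on $e^T\Psi(\Delta)$ is $o_P(\sqrt n)$ by D4. This proves (A.8).

*Step 5: the minimizer.* By (i), we may substitute $u=g_{(t)}$ and $s_1=\hat s_1$ in (A.8). The last minimization of the algorithm, written in the variable $s_2=\sqrt n\,s$, then has a subgradient equal to $\gamma\Sigma(s_2-s^*)+o_P(1)$ uniformly on bounded sets, where
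$$s^*=(\gamma\Sigma)^{-1}n^{-1/2}\sum_iV_i\psi(\varepsilon_i)-\hat s_1=O_P(1).$$
On any sphere of fixed radius about $s^*$, this subgradient points strictly outward with probability tending to one. By convexity, every minimizer lies within that sphere. Hence $\sqrt n(\beta_{(t)}-\beta)=\hat s_1+s^*+o_P(1)$, and the central limit theorem applies.

*Step 6: the covariance.* Consistency of $\hat\Sigma$ follows from (A.7). By (i) and D3, the number of indices with $|\hat\varepsilon_i-\varepsilon_i|>\nu^2$ is $O_P(nr_n^2/\nu^4)=o_P(n\nu)$. Up to $o_P(1)$, monotonicity therefore places $\hat\gamma$ between the values of
$$(2n\nu)^{-1}\sum_i\{\psi(\varepsilon_i+x)-\psi(\varepsilon_i-x)\}$$
at $x=\nu-\nu^2$ and $x=\nu+\nu^2$. Both tend to $\gamma$ by Chebyshev's inequality. The same bracketing gives $n^{-1}\sum_i|\psi(\hat\varepsilon_i)-\psi(\varepsilon_i)|=o_P(1)$, so $\hat\sigma_\psi^2$ is consistent.

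**Part (iii).** Let $b$ now denote either $1$ or $g-Eg(Z)$, and put $b^*=\Pi b$. By Theorem 3.1, $\|b^*-b\|_n=O_P(r_n)$. Take $s_2=0$. Step 1, with $b$ and $b^*-b$ in place of $M\mathbf V$ and $e$, gives $\sum_ib_i^*D_i(v)=o_P(\sqrt n)$. Moreover, each of
$$(b^*-b)^T\Psi(v),\qquad(b^*-b)^T\psi(\varepsilon),\qquad b^T\Psi(v)-\gamma b^Tv$$
is $O_P(nr_n^2)=o_P(\sqrt n)$. The first bound is Cauchy–Schwarz. The second quantity equals $(b^*-b)^TP\psi(\varepsilon)-b^T(I-P)\psi(\varepsilon)$, which is $O_P(r_n\sqrt{nK}+\sqrt n\,\delta_n)$. The third bound follows from Lemma A.3, from (A.10) with $b$ in place of $e$, and from $\sum_ib_i(\gamma_i-\gamma)X_i=O_P(\sqrt n)$. Consequently,
$$\sum_ib_i^*\psi(\varepsilon_i+v_i)=\sum_ib_i\{\psi(\varepsilon_i)+\gamma v_i\}+o_P(\sqrt n).$$

Since $b^*\in\mathcal S$ and $g_{(t)}$ minimizes the loss over $\mathcal S$, the left side at $s_1=\hat s_1$ is nonnegative for $u=g_{(t)}-b^*/n$ and nonpositive for $u=g_{(t)}+b^*/n$. It follows that
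$$\frac{b^T(g_{(t)}-g)}{\sqrt n}=\frac1{\gamma\sqrt n}\sum_ib_i\psi(\varepsilon_i)-E[bX^T]\hat s_1+o_P(1).$$
For $b=1$, the left side is $\sqrt n(\mu_{(t)}-\mu^\circ)$. For $b=g-Eg(Z)$, it is
$$\sqrt n\big\{w^{\circ T}(w_{(t)}-w^\circ)-\|g-\Pi g\|_n^2+O_P(1/n)\big\}.$$
Insert the expansion of $\hat s_1$ given by (ii) at iteration $t-1$. Since $E[bV]=0$, the central limit theorem gives (iii). □

*Proof of Corollary 4.1.* We may assume $s_g,s_m\le q$. With probability tending to one, every fine cube contains $O(\log^2n)$ observations. Taylor approximation and the contraction property of least squares within each cube give, up to powers of $\log n$,
$$\alpha_n,\zeta_n=O_P(n^{-s_m/q}),\qquad\delta_n'=O(n^{-s_g/q}),\qquad r_n^2=O(n^{-s_g/q}+n^{-1/2}).$$
These imply D3 and D4. On the coarse cubes, Bernstein's inequality and a union bound show that the unnormalized Gram matrices of the rescaled monomials all have smallest eigenvalue at least $\sqrt n/C$, with probability tending to one. Thus $\max_iP_{ii}=O_P(n^{-1/2})$, and D1 holds.

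It remains to check the initial estimator. Put $\chi=\arctan$ and $S_n(s)=n^{-1}\sum_i\tilde X_i\chi(Y_i-X_i^Ts)$. By (A.7) and the uniform law of large numbers, $S_n$ and its derivative converge uniformly on the ball to $S(s)=E[V\chi(Y-X^Ts)]$ and its derivative. Since $\chi$ is strictly increasing and $E[V|Z,\varepsilon]=0$, we have $(s-\beta)^TS(s)<0$ for $s\ne\beta$. Also $S'(\beta)=-E[VV^T\chi'(g(Z)+\varepsilon)]$ is nonsingular.

The function $\bar\chi(z)=E\chi(g(z)+\varepsilon)$ is Hölder of order $s_g$, and
$$nS_n(\beta)=\mathbf V^TM\chi(g+\varepsilon)+e^T\{\chi(g+\varepsilon)-\bar\chi\}+e^TM\bar\chi.$$
The first two terms are $O_P(\sqrt n)$ by their conditional variances. The third has norm at most $n\alpha_n\|M\bar\chi\|_n=o_P(\sqrt n)$. Hence $\|S_n(\beta_{(0)})\|\le\|S_n(\beta)\|=O_P(n^{-1/2})$. Uniform convergence gives consistency of $\beta_{(0)}$, and a first-order expansion of $S_n$ then gives the rate $n^{-1/2}$. □
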